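# Sharp Limits on the Number of Batches in Unconditional Quantile Regression with Batch Fixed Effects

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Jiang and Yu (2024) estimate unconditional quantile partial effects from an iid stream with no restriction on the number of batches. We determine how much of this freedom remains when every batch has its own unrestricted intercept in the logistic model. Consider $b$ independent batches of size $N\to\infty$, with $n=bN$, iid covariates, a nonzero slope and a smooth outcome density. For bounded covariates, the rate $n^{-2/5}$ has a sharp threshold at $\log b=\lambda N$. The constant $\lambda$ is given exactly by an optimal stopping problem for planar Brownian motion. For normal covariates with index variance $\sigma^2$, the threshold is $\log b=5(\log N)^2/(4\sigma^2)$. Above the threshold, every estimator loses a power of $n$ in the worst case, even with all data stored. Below it, provided that $\log b/\log N\to\infty$, a one-pass estimator attains the rate while storing $p+4$ numbers for $p$ covariates. In the same designs we obtain the exact minimax exponent for average marginal effects in the fixed effects logit model.

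**KEYWORDS:** Fixed effects; Minimax lower bound; Optimal stopping; Streaming datasets; Unconditional quantile regression

## 1. Introduction

Conditional quantile regression (Koenker and Bassett 1978) describes an outcome at given covariate values. Unconditional quantile regression (UQR), due to Firpo, Fortin, and Lemieux (2009), measures how a quantile of the whole population responds to a shift in the covariates. Its logistic version divides an average marginal effect by the outcome density at that quantile. Because the quantile is defined without reference to the regressors, fixed effects can be added without changing it (Borgen 2016).

For data that arrive in batches, a basic question is how many batches a method can absorb. Averaging methods (Schifano et al. 2016) restrict this number in terms of the batch size, whereas renewable methods (Luo and Song 2020) do not. Jiang and Yu (2024) constructed a renewable UQR estimator for iid observations. They cite fixed effects as an attraction of UQR, and an unrestricted number of batches as an attraction of their estimator. This article asks how far the two can be combined when each batch has its own effect.

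The closest earlier work concerns nonlinear panels, where our batches are individuals and our batch size is the number of periods. Bias corrections of fixed order allow $b$ to grow polynomially in $N$ (Hahn and Newey 2004; Dhaene and Jochmans 2015). Chernozhukov, Fernández-Val, and Weidner (2024) apply bias correction to quantile effects. Chernozhukov et al. (2013) showed that identified sets can shrink exponentially with discrete regressors. Davezies, D'Haultfœuille, and Laage (2021) characterized the identified set of the logit average marginal effect. They also constructed an estimator by Chebyshev approximation and bounded the width of the set geometrically when the index has a small range. Pakel and Weidner (2026) obtain outer bounds from one linear program per individual. Building on Dhaene and Weidner (2023), Beyhum et al. (2026) obtain exponentially small bias and asymptotic normality under regularity conditions. To our knowledge, no earlier result determines the critical growth of $b$ over all estimators.

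There are three difficulties. First, an estimating function with exponentially small bias may have exponentially large variance, so identification alone does not settle the question. Second, the error is driven by rare covariate configurations, whose probabilities must be balanced against both bias and variance. Finally, the quantile and the slope are unknown, and their errors are magnified by the same large estimating function.

Our contributions, under the model and conditions of Section 3, are as follows.

(i) For every rate $n^{-\gamma}$ with $0<\gamma<1/2$, we find the critical value of $\log b$ for the average marginal effect, including its leading constant. We do so for every bounded design and every normal design. The lower bound also applies to the unconditional quantile partial effect (UQPE).

(ii) We give a one-pass estimator that reaches this limit when $\log b/\log N\to\infty$. With undersmoothing, its UQPE estimate has the first-order normal approximation that Jiang and Yu obtain without fixed effects.

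(iii) We show that the limit can come strictly before the one suggested by identification. For normal covariates, the identified set remains negligible for $\log b$ up to almost four times the critical value.

Section 2 gives an example and Section 3 states the model. Section 4 contains the main results, and Section 5 evaluates the threshold in particular designs. Section 6 discusses the scope of the results. The Appendix contains the proofs.

## 2. Motivating Example

In the wage application of Jiang and Yu (2024), a batch is a month or a year of the Current Population Survey. Nominal wages and minimum wages both move with prices, so an analyst may want a separate intercept for each period. In their stock application, a batch is a trading day, and a daily intercept would represent the market return. Such intercepts absorb regressors that are constant within a batch, such as the exchange rate. Our results concern regressors that vary within a batch.

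A small example shows the cost of these intercepts. Let $\Lambda(x)=1/(1+e^{-x})$. Suppose that two observations exceed the quantile independently, with probabilities $\Lambda(\alpha-\log3)$ and $\Lambda(\alpha+\log3)$. Compare two laws for $\alpha$:

- $e^\alpha$ equals $1/3$ or $3$, with probability $1/2$ each;
- $e^\alpha$ equals $1/9$, $1$ or $9$, with probabilities $7/40$, $26/40$ and $7/40$.

Under both laws the number of exceedances has distribution $(1/4,1/2,1/4)$. This number is sufficient for $\alpha$, so the two indicators have the same joint law. Yet the average logistic derivative is $17/100$ under the first law and $9/56$ under the second. No number of batches distinguishes the two. Larger batches reduce the ambiguity, and we want to know how large they must be.

## 3. Unconditional Quantile Regression with Batch Fixed Effects

We observe $b$ iid batches of size $N\ge2$, and write $n=bN$. A batch consists of observed pairs $(X_i,Y_i)$, $i\le N$, and an unobserved state $A$. The $X_i\in\mathbb R^p$ are iid with law $P_X$. The law of $A$ given the covariates is arbitrary, except that it does not depend on their order. Given $A$ and the covariates, the $Y_i$ are independent with densities $f(\cdot\mid A,X_i)$.

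Fix $\tau\in(0,1)$. Let $f_Y$ and $q_\tau$ be the marginal density and $\tau$th quantile of $Y_1$. Put $D_i=I(Y_i>q_\tau)$ and $Z_i=X_i^\top\beta$, and let $Z$ denote a generic copy of $Z_1$. We add a batch intercept $\alpha=\alpha(A)\in\mathbb R$ to assumption (3.2) of Jiang and Yu (2024):

$$
\mathrm P(D_i=1\mid A,X_1,\ldots,X_N)=\Lambda(\alpha+Z_i).\tag{3.1}
$$

The effect of shifting the covariates with $A$ held fixed is

$$
\mathrm{UQPE}_\tau=\frac{\delta_\tau}{f_Y(q_\tau)},\qquad \delta_\tau=\beta\mu,\qquad \mu=\mathrm E\Lambda'(\alpha+Z_1).\tag{3.2}
$$

Here $\delta_\tau$ is the average marginal effect in a fixed effects logit model. We use the following conditions, in which $C_0$ is a known constant.

**C1.** We have $|q_\tau|\le C_0$, $\|\beta\|\le C_0$ and $f_Y(q_\tau)\ge1/C_0$. The conditional densities and the first two derivatives of $f_Y$ are bounded by $C_0$.

**C2.** The smallest eigenvalue of $\mathrm E\{I(D_1\ne D_2)(X_1-X_2)(X_1-X_2)^\top\}$ is at least $1/C_0$.

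**C3.** The slope $\beta\ne0$ and the law $P_X$ do not depend on $N$, and $P_X$ has a nonsingular covariance matrix. Either **(a)** $P_X$ has bounded support, or **(b)** $P_X$ is normal, in which case we write $\sigma^2=\operatorname{var}(Z)$.

Given $\tau$, $\beta$ and $P_X$, let $\mathcal P_N$ be the class of batch laws satisfying (3.1), C1 and C2. Throughout, $C_0$ is sufficiently large in terms of $\tau$, $\beta$ and $P_X$.

**Remark 3.1.** Condition C1 supplies the usual smoothness for kernel estimation at the rate $n^{-2/5}$. Condition C2 identifies the slope by conditional logit (Chamberlain 1980). As in Davezies, D'Haultfœuille, and Laage (2021), no bound or smoothness is imposed on the conditional law of $\alpha$.

Both the estimator and the lower bound come from one convex program. For $z\in\mathbb R^N$, let $\mathrm P_{\alpha,z}$ make $D_1,\ldots,D_N$ independent with success probabilities $\Lambda(\alpha+z_i)$. The count $S=\sum_iD_i$ is sufficient for $\alpha$. For $g:\{0,\ldots,N\}\to\mathbb R$, with Euclidean norm $\|g\|$, define

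$$
\psi_z(\alpha)=\frac1N\sum_{i=1}^N\Lambda'(\alpha+z_i),\qquad
B_z(g)=\sup_{\alpha\in\mathbb R}\left|\mathrm E_{\alpha,z}g(S)-\psi_z(\alpha)\right|,
$$

$$
J(\eta,z)=\min_g\left\{B_z(g)+\eta\|g\|^2\right\},\qquad 0<\eta\le1.\tag{3.3}
$$

The objective is jointly continuous and strongly convex in $g$, so its minimizer is unique and continuous in $z$. We write

$$
J_N(\eta,\beta')=\mathrm EJ\{\eta,(X_1^\top\beta',\ldots,X_N^\top\beta')\},\qquad J_N(\eta)=J_N(\eta,\beta).
$$

## 4. Streaming Datasets Analysis

### 4.1. The Critical Number of Batches

Let $W$ be standard Brownian motion in the complex plane, started at zero. Let $\bar T$ be its exit time from the strip $\mathbb S=\{\zeta:|\operatorname{Im}\zeta|<\pi\}$. For a stopping time $T\le\bar T$, define

$$
\theta_T=\mathrm P(T<\bar T),\qquad r_T=\frac2{2-\theta_T}\in[1,2],
$$

$$
\kappa_T(y)=|\sinh(y/2)|\exp\left\{-\mathrm E\log\cosh\frac{y+\operatorname{Re}W_T}2\right\}.\tag{4.1}
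$$

All infima and suprema over $T$ refer to these stopping times. Under C3(a), for $0<\gamma<1/2$, put

$$
\rho_T=\max_{x\in\operatorname{supp}(Z)}\left\{\mathrm E\kappa_T(Z-x)^{r_T}\right\}^{1/r_T},\qquad
\lambda(\gamma)=\inf_{T:\,\theta_T<2\gamma}\frac{\log(1/\rho_T)}{\gamma-\theta_T/2}.\tag{4.2}
$$

Section A.1 shows that $0<\lambda(\gamma)<\infty$. The critical value of $\log b$ is

$$
L_N(\gamma)=\begin{cases}\lambda(\gamma)N&\text{under C3(a)},\\[2pt] (\log N)^2/(2\gamma\sigma^2)&\text{under C3(b)}.\end{cases}\tag{4.3}
$$

Brownian motion appears for the following reason. After its denominators are cleared, the bias of $g(S)$ is an entire function of $\alpha$. It is controlled by $B_z(g)$ on the edges of a strip of width $2\pi$, and by $\|g\|$ inside. At certain points on the center line, its value does not depend on $g$. Each stopping rule therefore gives an inequality between bias and size. Lemma 4 shows that, on the exponential scale, these are the only obstructions.

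### 4.2. A Lower Bound for All Estimators

**Theorem 4.1.** Assume C1–C3 and fix $0<\gamma<1/2$. Suppose that $N\to\infty$ and $\liminf\{\log b/L_N(\gamma)\}>1$. Then there is $\epsilon>0$ such that, for all large $N$,

$$
\inf_{\hat U}\ \sup_{P\in\mathcal P_N}\mathrm P\left(\|\hat U-\mathrm{UQPE}_\tau\|\ge n^{-\gamma+\epsilon}\right)\ge\frac14 .
$$

The infimum is over all estimators based on the full data. The same bound holds for $\delta_\tau$. Both bounds remain valid if $P_X$, $\beta$, $q_\tau$ and $f_Y$ are known.

The laws constructed in the proof have infinitely differentiable conditional densities. Further smoothness of the outcome therefore does not remove the obstruction.

### 4.3. Estimate $\delta_\tau$ for Streaming Datasets

Start from $\hat q_0=0$ and $\hat\beta_0=0$, and put $a_j=j^{-1}\log(j+1)$. When batch $j$ arrives, form

$$
\hat D_{ij}=I(Y_{ij}>\hat q_{j-1}),\qquad \hat S_j=\sum_i\hat D_{ij},\qquad \hat z_j=(X_{ij}^\top\hat\beta_{j-1})_{i\le N}.
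$$

Let $g_j$ solve (3.3) with $z=\hat z_j$ and $\eta=j^{\gamma-1}$. With $V_{ikj}=X_{ij}-X_{kj}$, take the Robbins and Monro (1951) steps

$$
\begin{aligned}
\hat q_j&=\operatorname{proj}\left[\hat q_{j-1}-a_j(1-\tau-\hat S_j/N)\right],\\
\hat\beta_j&=\operatorname{proj}\Big[\hat\beta_{j-1}-a_j\tbinom N2^{-1}\sum_{i<k}I(\hat D_{ij}\ne\hat D_{kj})V_{ikj}\{\Lambda(V_{ikj}^\top\hat\beta_{j-1})-\hat D_{ij}\}\Big].
\end{aligned}\tag{4.4}
$$

Here $\operatorname{proj}$ is projection onto the centered ball of radius $C_0$. Set

$$
\hat\mu_b=\frac1b\sum_{j=1}^bg_j(\hat S_j),\qquad \hat\delta_b=\hat\beta_b\hat\mu_b.\tag{4.5}
$$

**Theorem 4.2.** Assume C1–C3 and fix $0<\gamma<1/2$. Suppose that

$$
N\to\infty,\qquad \frac{\log b}{\log N}\to\infty,\qquad \limsup\frac{\log b}{L_N(\gamma)}<1.\tag{4.6}
$$

Then there is $\epsilon>0$ such that $\sup_{P\in\mathcal P_N}\mathrm E\|\hat\delta_b-\delta_\tau\|=O(n^{-\gamma-\epsilon})$.

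Varying $\gamma$ in the two theorems gives the minimax exponent.

**Corollary 4.1.** Assume C1–C3, let $N\to\infty$, and let $0<\lambda_0<\infty$. Under C3(a), suppose that $\log b/N\to\lambda_0$ and put

$$
\gamma^*=\min\left[\frac12,\ \inf_T\left\{\frac{\theta_T}2+\frac{\log(1/\rho_T)}{\lambda_0}\right\}\right].
$$

Under C3(b), suppose that $\log b/(\log N)^2\to\lambda_0$ and put $\gamma^*=\min\{1/2,\,1/(2\sigma^2\lambda_0)\}$. In both cases,

$$
\inf_{\hat\delta}\sup_{P\in\mathcal P_N}\mathrm E\|\hat\delta-\delta_\tau\|=n^{-\gamma^*+o(1)}.
$$

### 4.4. Estimate $\mathrm{UQPE}_\tau$ for Streaming Datasets

**C4.** The kernel $K$ is a bounded symmetric probability density with a finite second moment.

Write $K_h(\cdot)=K(\cdot/h)/h$ and $\nu_K=\int K^2$. Following Kong and Xia (2019) and Jiang and Yu (2024), we let the bandwidth change along the stream. Take $h_j=(jN)^{-c_1}$ and $\bar h=b/\sum_{j\le b}h_j^{-1}$, and set

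$$
\hat f_b=\frac1n\sum_{j=1}^b\sum_{i=1}^NK_{h_j}(Y_{ij}-\hat q_{j-1}),\qquad
\widehat{\mathrm{UQPE}}_\tau=\hat\delta_b/\hat f_b.\tag{4.7}
$$

**Theorem 4.3.** Assume C1–C4. Let $1/5\le c_1<1/4$ and $\gamma=(1-c_1)/2$, and suppose that (4.6) holds. Along any sequence of laws in $\mathcal P_N$,

$$
\widehat{\mathrm{UQPE}}_\tau-\mathrm{UQPE}_\tau=O_p(n^{-\gamma}).
$$

If $c_1>1/5$, then

$$
\sqrt{n\bar h}\left(\widehat{\mathrm{UQPE}}_\tau-\mathrm{UQPE}_\tau\right)=\left\{\frac{\nu_K}{f_Y^3(q_\tau)}\right\}^{1/2}\delta_\tau\,\xi_n+o_p(1),\qquad \xi_n\xrightarrow{L}\mathrm N(0,1).
$$

The normalization and the covariance $\nu_Kf_Y^{-3}(q_\tau)\delta_\tau\delta_\tau^\top$ agree with the leading terms in Theorem 4.3 of Jiang and Yu (2024). Thus batch fixed effects cost nothing to first order under (4.6). Beyond the threshold, Theorem 4.1 rules out this rate for every estimator. The choice $c_1=1/5$ gives the thresholds stated in the abstract.

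### 4.5. Algorithm

**Algorithm 1.** One-pass UQR with batch fixed effects.

1. **Input:** $\tau$, $C_0$, $K$ and $c_1$. Set $\gamma=(1-c_1)/2$, $\hat q_0=0$ and $\hat\beta_0=0$.
2. Read batch $j$ and compute $\hat S_j$ and $\hat z_j$.
3. Solve (3.3) for $g_j$, and update the running means $\hat\mu_j$ and $\hat f_j$.
4. Obtain $\hat q_j$ and $\hat\beta_j$ from (4.4).
5. Keep $(j,\hat q_j,\hat\beta_j,\hat\mu_j,\hat f_j)$ and discard everything else.
6. **Output:** $\hat\beta_j\hat\mu_j/\hat f_j$. Return to step 2 when another batch arrives.

The state consists of $p+4$ numbers. The algorithm uses neither $P_X$ nor the final value of $b$, and it does not solve the stopping problem.

## 5. Explicit Thresholds

### 5.1. A Closed Form

Under C3(a), with maxima over the support of $Z$, put

$$
\rho=\max_x\mathrm E\tanh(|Z-x|/4),\qquad \chi=2\max_x\left\{\mathrm E\tanh^2(|Z-x|/4)\right\}^{1/2}.
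$$

**Proposition 5.1.** Assume C3(a) and let $0<\gamma<1/2$. Then $\lambda(\gamma)\le\gamma^{-1}\log(1/\rho)$, with equality if

$$
\chi^{2\gamma}\rho^{1-2\gamma}\le1.\tag{5.1}
$$

If $Z$ takes two values with equal probabilities, (5.1) is also necessary for equality.

Condition (5.1) holds for every $\gamma$ if the range of $Z$ is at most $2\log3$, because then $\chi\le1$. If $Z$ is uniform on an interval of length $R$, both maxima occur at an endpoint, and

$$
\rho=\frac4R\log\cosh\frac R4,\qquad \chi^2=4\left(1-\frac4R\tanh\frac R4\right).
$$

Both quantities increase with $R$, and $\chi^4\rho<0.85$ at $R=5$. The closed form therefore applies at $\gamma=2/5$ whenever $R\le5$.

**Table 1.** Critical constants for the rate $n^{-2/5}$ with a uniform index.

| $R$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $\rho$ | 0.124 | 0.240 | 0.344 | 0.434 | 0.509 |
| $\lambda(2/5)$ | 5.22 | 3.57 | 2.67 | 2.09 | 1.69 |

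### 5.2. Estimation Can Fail Before Identification

**Proposition 5.2.** Assume C1–C3. If two laws in $\mathcal P_N$ induce the same law for an observed batch, their values of $\mu$ differ by at most

$$
\mathrm E\prod_{k=2}^N\tanh(|Z_k-Z_1|/4).
$$

This is at most $\rho^{N-1}$ under C3(a), and at most $\exp[-\{2-o(1)\}(\log N)^2/\sigma^2]$ under C3(b).

Take normal covariates and $\log b\sim tL_N(\gamma)$ with $1<t<4$. Every identified set then has diameter at most $n^{-4\gamma/t+o(1)}$, which is smaller than $n^{-\gamma}$ by a power of $n$. By Theorem 4.1, the minimax error is nevertheless larger than $n^{-\gamma}$ by a power of $n$.

The same separation occurs with bounded covariates. For two equally likely index values at distance $\Delta$, condition (5.1) at $\gamma=2/5$ fails exactly when

$$
\Delta>4\operatorname{artanh}(2^{-1/5})\approx5.34 .
$$

Perturbing $Z$ by at most $\epsilon$ changes each $\rho_T$ by at most $2\epsilon$, since $\kappa_T$ is 1-Lipschitz. Hence the separation persists for continuous designs close to this one.

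## 6. Discussion

With batch fixed effects, one-pass UQR can absorb far more batches than there are observations in a batch, but not arbitrarily many. Under our conditions, the limit is exponential in the batch size for bounded covariates and quasi-polynomial for normal covariates. Storing the whole stream does not change its leading constant. This does not contradict Jiang and Yu (2024), whose model has no batch effects. It marks how far their conclusion extends once such effects are allowed.

The results are asymptotic and worst case. They do not settle the rate $n^{-\gamma}$ at the boundary $\log b\sim L_N(\gamma)$, and the subleading factors may matter at practical sample sizes. Restrictions on the law of $\alpha$, or dependence among the covariates within a batch, may change the threshold. Finally, we count storage in real numbers and assume that (3.3) is solved exactly. We make no claim about running time.

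## Appendix: Proofs

Constants $c,C>0$ may change from line to line. They do not depend on $N$, $b$ or the law in $\mathcal P_N$. We write $\theta$ and $r$ for $\theta_T$ and $r_T$. Note that $1/r=1-\theta/2$ and $r\theta/2=r-1$.

### A.1. Preliminaries

Let $\phi(a)=\log\cosh(a/2)$. For $\zeta=a+\mathrm iv$ with $|v|\le\pi$, put

$$
G(\zeta)=\log\left\{1+\frac{\cos(v/2)}{\cosh(a/2)}\right\}.
$$

Then $0\le G\le\log2$, and $G=0$ on $\partial\mathbb S$. The function $\phi(a)+G(\zeta)=\log\{2|\cosh(\zeta/4)|^2\}$ is harmonic near the closed strip and grows linearly. Since $\mathrm E\bar T<\infty$, the variable $\sup_{t\le\bar T}|W_t|$ is integrable. Optional stopping gives

$$
\mathrm E\phi(y+\operatorname{Re}W_T)+\mathrm EG(y+W_T)=\log\{1+\cosh(y/2)\}.
$$

Consequently,

$$
\kappa_T(y)=\tanh(|y|/4)\,e^{\mathrm EG(y+W_T)},\qquad \mathrm E\phi(\operatorname{Re}W_T)\le\log2.\tag{A.1}
$$

Jensen's inequality gives $\mathrm E\phi(y+\operatorname{Re}W_T)\ge\phi(y)$. Together with (A.1), this yields

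$$
\tanh(|y|/4)\le\kappa_T(y)\le\min\{\tanh(|y|/2),\ 2^\theta\tanh(|y|/4)\}.\tag{A.2}
$$

Differentiating (4.1) and using $|\phi'|\le1/2$ shows that $\kappa_T$ is 1-Lipschitz. Under C3(a), if $R$ is the range of $Z$, then

$$
0<\rho=\rho_{\bar T}\le\rho_T\le\bar\rho:=\tanh(R/2)<1.
$$

In particular, $0<\lambda(\gamma)<\infty$.

For $y\in\mathbb R^m$, write $\Pi(u)=\prod_k(1+e^{y_k}u)=\sum_{k=0}^me_ku^k$. Then $\mathrm P_{\alpha,y}(S=k)=e_ku^k/\Pi(u)$ with $u=e^\alpha$. By Newton's inequalities, $(e_k)$ is log-concave. Thus $k$ is a mode at $u_k=e_{k-1}/e_k$ for $k\ge1$, and $0$ is a mode at $u_0=u_1$. Hence

$$
e_ku_k^k\ge\Pi(u_k)/(m+1),\qquad 0\le k\le m.\tag{A.3}
$$

Finally, $\sup_\alpha\psi_z(\alpha)\ge1/(4N)$, so every $g$ has $B_z(g)\ge1/(8N)$ or $\|g\|\ge1/(8N)$. Using $g=0$ for the upper bound, we get

$$
\eta/(64N^2)\le J(\eta,z)\le1/4.\tag{A.4}
$$

### A.2. The Lower Bound

The first lemma uses the duality between linear estimators and two-point tests (Donoho and Liu 1991; Juditsky and Nemirovski 2009; Polyanskiy and Wu 2019). Here the two laws must also have the same outcome marginal.

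**Lemma 1.** For all $N\ge2$, $b\ge1$ and $0<\eta\le1$, there are $P_+,P_-\in\mathcal P_N$ with the same $q_\tau$ and $f_Y$ such that

$$
\mu(P_+)-\mu(P_-)\ge c\min\{J_N(\eta),\,(N^3b\eta)^{-1}\},
$$

while the laws of $b$ observed batches are within $1/2$ in total variation.

*Proof.* For a finitely supported signed measure $\omega$ on $\mathbb R$, let $\mathbf p_\omega(k)=\int\mathrm P_{\alpha,z}(S=k)\,d\omega(\alpha)$. Apply the minimax theorem to

$$
\omega(\psi_z)-\langle g,\mathbf p_\omega\rangle+\eta\|g\|^2
$$

over $\|g\|\le1/\eta$ and $|\omega|(\mathbb R)\le1$. This compact ball contains the minimizer of (3.3) and every $\mathbf p_\omega/(2\eta)$. Therefore

$$
J(\eta,z)=\sup_{|\omega|(\mathbb R)\le1}\left\{\omega(\psi_z)-\|\mathbf p_\omega\|^2/(4\eta)\right\}.
$$

Enumerate the admissible measures with rational atoms and weights, and choose the first whose value exceeds $J(\eta,z)/2$. The choice is measurable and symmetric in $z$. With $t_z=\omega(\psi_z)$, it satisfies

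$$
t_z\ge J(\eta,z)/2,\qquad \|\mathbf p_\omega\|^2\le4\eta t_z.
$$

Let $\bar\Lambda_z(\alpha)=\mathrm E_{\alpha,z}S/N$. Subtract from $\omega$ masses $c_-$ at $-a$ and $c_+$ at $a$, chosen so that the result $\omega_z$ annihilates both $1$ and $\bar\Lambda_z$. As $a\to\infty$,

$$
c_+\to\sum_k(k/N)\mathbf p_\omega(k),\qquad c_-\to\sum_k(1-k/N)\mathbf p_\omega(k),\qquad \psi_z(\pm a)\to0.
$$

If $\mathbf p_\omega=0$, then $c_\pm=0$. We may thus take the first positive integer $a$ for which $|c_+|+|c_-|\le2\|\mathbf p_\omega\|_1$ and $\omega_z(\psi_z)\ge t_z/2$. Since $\|\mathbf p_\omega\|_1\le1$,

$$
|\omega_z|(\mathbb R)\le3,\qquad \|\mathbf p_{\omega_z}\|^2\le9\|\mathbf p_\omega\|_1^2\le36(N+1)\eta t_z.
$$

By (A.3), an equal mixture $\pi_z$ of $N+1$ point masses gives every value of $S$ probability at least $(N+1)^{-2}$. For $0<v\le1$, define the probability measures

$$
\pi_z^\pm=\frac{\pi_z}2+\frac{|\omega_z|}{2|\omega_z|(\mathbb R)}\pm\frac v6\,\omega_z.
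$$

The chi-squared divergence between the two resulting laws of $S$ is at most

$$
2(N+1)^2(v/3)^2\|\mathbf p_{\omega_z}\|^2\le8(N+1)^3v^2\eta t_z.\tag{A.5}
$$

We now construct the outcomes. Put $w=\min(\tau,1-\tau)/2$, and fix an infinitely differentiable density $k_0$ supported on $[1,2]$. Independently of the covariates, a batch is of one of two types.

- With probability $w$, draw $\alpha$ from $\pi^\pm_z$ at $z=(Z_1,\ldots,Z_N)$. Give $Y_i$ the density $\Lambda(\alpha+Z_i)k_0(y)+\{1-\Lambda(\alpha+Z_i)\}k_0(-y)$.
- Otherwise, set $\alpha=\alpha_0$ and $Y_i=\alpha_0+Z_i+\varepsilon_i$, with independent standard logistic errors.

By symmetry and $\omega_z(\bar\Lambda_z)=0$, the marginal law of $Y_1$ is the same under both signs. Choose $\alpha_0$ so that $\mathrm P(Y_1>0)=1-\tau$. The required value of $\mathrm E\Lambda(\alpha_0+Z)$ lies in

$$
\left[\frac{1-\tau-w}{1-w},\frac{1-\tau}{1-w}\right]\subset(0,1).
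$$

Hence $\alpha_0$ exists and is bounded uniformly in $N$, $b$ and $\eta$. Now $q_\tau=0$ and (3.1) holds. Batches of the second type supply the lower bounds in C1 and C2, so both laws belong to $\mathcal P_N$ when $C_0$ is large.

Reveal the batch type to the estimator. Given the type, the covariates and $S$, the outcomes have the same law under both signs. Put $\bar t=\mathrm Et_{(Z_1,\ldots,Z_N)}\ge J_N(\eta)/2$ and

$$
v=\min[1,\{16(N+1)^3b\eta\bar t\}^{-1}].
$$

By (A.5), the Kullback–Leibler divergence for $b$ batches is at most $1/2$. Pinsker's inequality gives the total variation bound. Finally, $\mu(P_+)-\mu(P_-)\ge wv\bar t/6$. ∎

Complex analysis was used to bound a related program in population recovery by Polyanskiy, Suresh, and Wu (2017). In our problem the $N$ terms of $\psi_z$ could cancel one another. We remove that possibility by resampling one covariate.

**Lemma 2.** For any $T$, let $m_T(x)=\mathrm E\kappa_T(Z-x)^r$. For all $N\ge2$ and $0<\eta\le1$,

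$$
J_N(\eta)\ge\tfrac12(96N)^{-2}\eta^{r-1}\,\mathrm E\{m_T(Z)^{N+1}\}.
$$

*Proof.* Let $z=(x,z_2,\ldots,z_N)$ and $z'=(x',z_2,\ldots,z_N)$, with minimizers $g$ and $g'$ in (3.3). Put $\bar J=J(\eta,z)+J(\eta,z')$ and $\mathrm{ch}(\zeta)=2\cosh(\zeta/2)$. Define

$$
\Omega(\zeta)=\mathrm{ch}(\zeta+x)^2\,\mathrm{ch}(\zeta+x')^2\prod_{k=2}^N\mathrm{ch}(\zeta+z_k),
$$

$$
F(\zeta)=\Omega(\zeta)\left\{\Lambda'(\zeta+x)-\Lambda'(\zeta+x')-N\mathrm E_{\zeta,z}g(S)+N\mathrm E_{\zeta,z'}g'(S)\right\}.
$$

We have $\Lambda(\zeta)=e^{\zeta/2}/\mathrm{ch}(\zeta)$, $1-\Lambda(\zeta)=e^{-\zeta/2}/\mathrm{ch}(\zeta)$ and $\Lambda'=\mathrm{ch}^{-2}$. Thus $F$ extends to an entire function, and $|F|$ has period $2\pi\mathrm i$.

The first two terms in braces equal $N(\psi_z-\psi_{z'})$. Therefore

$$
|F(\zeta)|\le N\bar J\,\Omega(\operatorname{Re}\zeta)\qquad\text{when }\operatorname{Im}\zeta\in\{0,2\pi\}.
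$$

For general $\zeta$, expand the expectations over $\{0,1\}^N$ and use $|\mathrm{ch}(\zeta)|\le\mathrm{ch}(\operatorname{Re}\zeta)$. With (A.4), this gives

$$
|F(\zeta)|\le(\tfrac12+N\|g\|+N\|g'\|)\,\Omega(\operatorname{Re}\zeta)\le6N(\bar J/\eta)^{1/2}\,\Omega(\operatorname{Re}\zeta).
$$

At $\zeta_0=-x+\pi\mathrm i$, only the term containing $\Lambda'(\zeta+x)$ survives:

$$
|F(\zeta_0)|=\left|2\sinh\frac{x'-x}2\right|^2\prod_{k=2}^N\left|2\sinh\frac{z_k-x}2\right|.
$$

The function $\max(\log|F|,-M)$ is continuous and subharmonic, with at most linear growth. Optional stopping, followed by $M\to\infty$, gives $\log|F(\zeta_0)|\le\mathrm E\log|F(\zeta_0+W_T)|$.

Use the first bound on $F$ when $T=\bar T$, and the second otherwise. By (A.1), the factor $\mathrm{ch}(\zeta+x)^2$ of $\Omega$ contributes at most $16$. We obtain

$$
\kappa_T(x'-x)^2\prod_{k=2}^N\kappa_T(z_k-x)\le96N\,\bar J^{1-\theta/2}\eta^{-\theta/2}.
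$$

Raise this to the power $r\le2$ and let $x,x',z_2,\ldots,z_N$ be independent copies of $Z$. The lemma follows from $\mathrm E\bar J=2J_N(\eta)$ and $\mathrm E\kappa_T(Z-x)^{2r}\ge m_T(x)^2$. ∎

**Proof of Theorem 4.1.** We first find a fixed $T$ and $\epsilon>0$ such that, for large $N$,

$$
b^{(\gamma-1)(r-1)}\,\mathrm E\{m_T(Z)^{N+1}\}\ge b^{-\gamma+4\epsilon}.\tag{A.6}
$$

Under C3(a), the hypothesis and (4.2) provide $T$ with $\theta<2\gamma$, a number $0<\rho'<\rho_T$, and $\epsilon_1>0$ such that

$$
(N+1)\log(1/\rho')\le(1-\epsilon_1)(\gamma-\theta/2)\log b
$$

for large $N$. Since $m_T$ is continuous, $\mathrm P\{m_T(Z)>(\rho')^r\}>0$. The left side of (A.6) is therefore at least

$$
c\,b^{-\gamma}\{b^{\gamma-\theta/2}(\rho')^{N+1}\}^r\ge c\,b^{-\gamma+\epsilon_1(\gamma-\theta/2)}.
$$

Under C3(b), we may center $Z$, because only differences occur. Let $T$ be the minimum of $\bar T$ and the first time that $|\operatorname{Re}W|=t_0$. Then $r\to1$ as $t_0\to\infty$. Use $\phi(a)=\pm a/2-\log2+\log(1+e^{\mp a})$ and $\mathrm E\operatorname{Re}W_T=0$ to get

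$$
\kappa_T(y)\ge(1-e^{-|y|})\exp(-e^{t_0-|y|}),\qquad \kappa_T(y)^r\ge\kappa_T(y)^2\ge1-4e^{t_0-|y|}.
$$

Hence $m_T(x)\ge1-4e^{t_0-x}\mathrm Ee^Z$, and $m_T(x)^{N+1}\ge1/2$ for $x\ge\log N+t_0+C$. The normal tail gives

$$
\mathrm E\{m_T(Z)^{N+1}\}\ge\exp[-\{1+o(1)\}(\log N)^2/(2\sigma^2)]\ge b^{-\gamma+\epsilon_1}
$$

for large $N$, where $\epsilon_1>0$ does not depend on $t_0$. Fixing $t_0$ with $r-1<\epsilon_1/2$ proves (A.6).

Now apply Lemmas 1 and 2 with $\eta=b^{\gamma-1-2\epsilon}$. The two values of $\mu$ differ by at least $cN^{-3}b^{-\gamma+2\epsilon}$. Up to a constant, so do the values of $\delta_\tau$ and of $\mathrm{UQPE}_\tau$, since $\beta\ne0$ and $f_Y(q_\tau)\le C_0$ are common to both laws. As $N=b^{o(1)}$, these separations eventually exceed $2n^{-\gamma+\epsilon}$. With total variation at most $1/2$, any estimator errs by at least half the separation with probability at least $1/4$ under one of the laws. ∎

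### A.3. Construction of Estimating Functions

Fix $z\in\mathbb R^N$ and put $m=N-1$. For observation $i$, let $y_1,\ldots,y_m$ be the differences $z_k-z_i$, $k\ne i$, and let $\Pi(u)=\prod_k(1+e^{y_k}u)$. Call $(B_i,M_i)$ *feasible* if some real polynomial $Q$ of degree at most $m$ satisfies

$$
Q(-1)=\Pi(-1),\qquad |Q(u)|\le B_i\Pi(u)\ \ (u>0),\qquad |Q(u)|\le M_i\Pi(|u|)\ \ (u\in\mathbb C).
$$

**Lemma 3.** If $(B_i,M_i)$ is feasible for each $i$, there is $g$ with

$$
B_z(g)\le\frac1{4N}\sum_iB_i,\qquad \|g\|^2\le CN^4\sum_i(1+M_i^2).
$$

*Proof.* Write $\tilde Q(u)=\{\Pi(u)-Q(u)\}/(1+u)=\sum_{k=0}^mc_ku^k$. If $\big||u|-1\big|\ge1/N$, then $|\tilde Q(u)|\le N(1+M_i)\Pi(|u|)$. For the remaining $u$, use the maximum principle on $|u|\le1+1/N$ and the inequality $\Pi(1+1/N)\le e^2\Pi(1-1/N)$. Thus

$$
|\tilde Q(u)|\le e^2N(1+M_i)\Pi(|u|)\qquad\text{for all }u.
$$

Cauchy's inequality on $|u|=u_k$ and (A.3) give $|c_k|/e_k\le e^2N^2(1+M_i)$.

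With $u=e^{\alpha+z_i}$, the statistic $D_ic_{S-D_i}/e_{S-D_i}$ has expectation

$$
\frac u{1+u}\,\frac{\tilde Q(u)}{\Pi(u)}=\Lambda'(\alpha+z_i)\left\{1-\frac{Q(u)}{\Pi(u)}\right\}.
$$

Its conditional expectation given $S$ is a function $g_i(S)$ that does not depend on $\alpha$. This function has the same mean and obeys the same uniform bound. Take $g=N^{-1}\sum_ig_i$. ∎

One feasible pair is elementary. Let $Q$ be the product of the factors $1-e^{y_k}$ for $y_k\le0$ and $(e^{y_k}-1)u$ for $y_k>0$. Comparing factor by factor shows that

$$
B_i=M_i=\prod_k(1-e^{-|y_k|})\tag{A.7}
$$

is feasible. This choice is a truncated form of the two-coin algorithm (Gonçalves, Łatuszyński, and Roberts 2017).

Bounded designs require the best pairs. To find them, we use a standard device of weighted polynomial approximation (Saff and Totik 1997): place zeros according to the Riesz measure of an extremal subharmonic function.

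**Lemma 4.** Given $L,\epsilon>0$, the following holds for all sufficiently large $m$, uniformly in $y\in[-L,L]^m$ and $\ell\in[0,L]$. The pair

$$
B_i=e^{\epsilon m}\sup_T\Big\{e^{-m\ell\theta_T}\prod_k\kappa_T(y_k)\Big\},\qquad M_i=e^{m\ell}B_i
$$

is feasible.

*Proof.* For a probability measure $\nu$ on $[-L,L]$, define

$$
\Phi(a)=\int\phi(a+y)\,d\nu(y),\qquad V=\inf_T\{\mathrm E\Phi(\operatorname{Re}W_T)+\ell\theta_T\}.
$$

We construct a polynomial $H$ of degree at most $m$, with $H(1)=1$, such that

$$
m^{-1}\log|H(e^{a+\mathrm iv})|\le a/2+\Phi(a)-V+\ell I(|v|<\pi)+\epsilon,\qquad a\in\mathbb R,\ |v|\le\pi.\tag{A.8}
$$

*Step 1: Reductions.* Suppose that (A.8) holds with $\nu$ the empirical law of the $y_k$. Replacing the coefficients of $H$ by their real parts preserves (A.8) and $H(1)=1$. For $a=\log|u|$,

$$
|\Pi(-1)|/\Pi(|u|)=e^{-ma/2-m\Phi(a)}\prod_k|\sinh(y_k/2)|.
$$

The supremum in the lemma equals $e^{-mV}\prod_k|\sinh(y_k/2)|$. Hence $Q(u)=\Pi(-1)H(-u)$ has the required properties.

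Replacing $(\Phi,\ell)$ by $(\Phi_1,\ell_1)$ changes the right side of (A.8) by at most $2\|\Phi-\Phi_1\|_\infty+2|\ell-\ell_1|$. Moreover, $\|\Phi-\Phi_1\|_\infty$ is at most half the 1-Wasserstein distance between the corresponding measures. By compactness, it suffices to prove (A.8) for all large $m$ when $\nu$, $\ell>0$ and $\epsilon>0$ are fixed.

*Step 2: A subharmonic function.* Put $G_\nu(\zeta)=\int G(\zeta+y)\,d\nu(y)$, and regard $\Phi$ as a function of $\operatorname{Re}\zeta$. Since $\Phi+G_\nu$ is harmonic and $\Phi$ is convex, $G_\nu$ is superharmonic in $\mathbb S$. It is nonnegative, and tends to zero on $\partial\mathbb S$ and as $|\operatorname{Re}\zeta|\to\infty$. Thus $\Gamma=(G_\nu-\ell)_+$ is continuous with compact support in $\mathbb S$.

We use the theorem of Dynkin (1963) for Brownian motion killed on leaving $\mathbb S$. It states that $\hat\Gamma(\zeta)=\sup\mathrm E\Gamma(\zeta+W_T)$, with the supremum over stopping times up to the exit time, is the least superharmonic majorant of $\Gamma$ in $\mathbb S$. In particular, $\Gamma\le\hat\Gamma\le G_\nu$. So $\Psi=\Phi+G_\nu-\hat\Gamma$ is subharmonic, and

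$$
\Phi\le\Psi\le\Phi+\min(\ell,G_\nu).\tag{A.9}
$$

Given $T$, let $T'=T$ if $\Gamma(W_T)>0$, and $T'=\bar T$ otherwise. Harmonicity of $\Phi+G_\nu$ gives

$$
V\le\mathrm E\Phi(\operatorname{Re}W_{T'})+\ell\theta_{T'}=\Phi(0)+G_\nu(0)-\mathrm E\Gamma(W_T).
$$

Optimizing over $T$ yields $\Psi(0)\ge V$.

*Step 3: Passage to the sphere.* Set $\Psi=\Phi$ on $\partial\mathbb S$, and extend it with period $2\pi\mathrm i$. By (A.9), the extension is continuous at points of the joining lines. It satisfies the submean inequality there, because it dominates the subharmonic function $\Phi$ and equals it on those lines. It is therefore subharmonic on $\mathbb C$.

For $u=e^\zeta$ and $a=\operatorname{Re}\zeta$, define

$$
U(u)=\Psi(\zeta)-\tfrac12\log(2\cosh a),\qquad U_0(u)=\Phi(a)-\tfrac12\log(2\cosh a).
$$

The function $U_0$ extends continuously to the Riemann sphere. By (A.9), $U-U_0\to0$ at $0$ and $\infty$, so $U$ extends to a bounded function that is continuous at these two points. We have $U\le U_0+\ell$ everywhere, and $U=U_0$ on the compact arc $[-\infty,0]$.

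The function $U(u)+\frac12\log(1+|u|^2)=\Psi(\zeta)+a/2$ is subharmonic on $\mathbb C$, the singularity at zero being removable. The same holds with $U(1/u)$ in place of $U(u)$. Hence $(2\pi)^{-1}\Delta U$ plus normalized spherical area is a probability measure $\varpi$. The Riesz representation reads

$$
U(u)=C_U+\int\log d(u,\xi)\,d\varpi(\xi),\qquad d(u,\xi)=\frac{|u-\xi|}{\sqrt{(1+|u|^2)(1+|\xi|^2)}}.
$$

Indeed, $U$ minus the integral is harmonic on the sphere, and so is constant. Since $U$ is bounded, $\varpi$ has no atoms.

*Step 4: Random zeros.* Define $U^t$ by replacing $d$ with $\max(d,t)$ in the last integral. These functions are continuous and decrease to $U$ as $t\downarrow0$. By compactness, some $t>0$ satisfies

$$
U^t\le U_0+\ell+\epsilon/3\ \text{ on the sphere},\qquad U^t\le U_0+\epsilon/3\ \text{ on }[-\infty,0].
$$

Draw $\xi_1,\xi_2,\ldots$ independently from $\varpi$, and put $H(u)=\prod_{k\le m}(u-\xi_k)/(1-\xi_k)$. The strong law holds uniformly over the bounded equicontinuous family $\log\max\{d(u,\cdot),t\}$. It also holds for the integrable function $\log d(1,\cdot)$. Almost surely, for all large $m$ and all $u$,

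$$
m^{-1}\log|H(u)|\le U^t(u)-U(1)+\tfrac12\log\{(1+|u|^2)/2\}+2\epsilon/3.
$$

Since $U(1)+\frac12\log2=\Psi(0)\ge V$, this proves (A.8). ∎

**Lemma 5.** Under C3 and (4.6), there are $\epsilon,d_0>0$ such that, for large $N$,

$$
J_N(j^{\gamma-1},\beta')\le j^{-\gamma}b^{-\epsilon}\qquad\text{whenever }b^{1/3}\le j\le b\text{ and }\|\beta'-\beta\|\le d_0.
$$

*Proof.* Put $\eta=j^{\gamma-1}$ and $z_i=X_i^\top\beta'$, with $d_0\le1$. In both designs,

$$
N^5\eta\le j^{-\gamma}b^{-(1-2\gamma)/3+o(1)}.\tag{A.10}
$$

*Bounded covariates.* Here $\eta\ge b^{-1}\ge e^{-\lambda(\gamma)N}$ for large $N$. Define

$$
s_i=\sup_T\eta^{r-1}\prod_{k\ne i}\kappa_T(z_k-z_i)^r\le1,\qquad \tilde s_i=\max(s_i,e^{-N}\eta).
$$

Choose $\ell$ by $e^{m\ell}=(\tilde s_i\eta)^{-1/2}$, so that $0\le\ell\le1+2\lambda(\gamma)$. For every $T$,

$$
e^{-m\ell\theta}\prod_{k\ne i}\kappa_T(z_k-z_i)\le(\tilde s_i\eta)^{\theta/2}\,\tilde s_i^{\,1-\theta/2}\eta^{-\theta/2}=\tilde s_i.
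$$

Take $L$ large enough to bound $\ell$ and all index differences. Lemma 4, with tolerance $\epsilon_1\le1/2$, gives a feasible pair with

$$
\max(B_i,\eta M_i^2)\le e^{2\epsilon_1N}\tilde s_i\le e^{2\epsilon_1N}s_i+\eta.
$$

By Lemma 3,

$$
J_N(\eta,\beta')\le CN^5(\eta+e^{2\epsilon_1N}\mathrm Es_1).\tag{A.11}
$$

The functions $\kappa_T^r$ are bounded by one and are 2-Lipschitz. Choose a finite set $\mathcal T_0$ of stopping times that approximates every pair $(r_T,\kappa_T^{r_T})$ within $\epsilon_1$, uniformly on $[-L,L]$. Choose $d_0$ so that $|z_i-Z_i|\le\epsilon_1/4$. Bounding a maximum by a sum and conditioning on $Z_1$, we get

$$
\mathrm Es_1\le\eta^{-\epsilon_1}\sum_{T\in\mathcal T_0}\eta^{r-1}(\rho_T^r+2\epsilon_1)^{N-1}
\le C|\mathcal T_0|e^{C\epsilon_1N}j^{-\gamma}\sup_T(j^{\gamma-\theta/2}\rho_T^N)^r.
$$

The last step uses $\rho_T^r\ge\rho^2$, and $C$ does not depend on $\epsilon_1$.

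By (4.6), $\log b\le(1-\epsilon_2)\lambda(\gamma)N$ for some $\epsilon_2\in(0,1)$ and all large $N$. If $\theta<2\gamma$, then (4.2) gives $j^{\gamma-\theta/2}\rho_T^N\le\rho_T^{\epsilon_2N}$. If $\theta\ge2\gamma$, the same inequality is immediate. The last supremum is thus at most $\bar\rho^{\,\epsilon_2N}$.

For small fixed $\epsilon_1$, the second term of (A.11) is therefore eventually at most $j^{-\gamma}e^{-cN}\le j^{-\gamma}b^{-c/\lambda(\gamma)}$. Together with (A.10), this proves the claim.

*Normal covariates.* Center the $z_i$, and let $\sigma'^2$ be their variance. For $\beta'$ near $\beta$, we have $\mathrm Ee^{-|z_2|}\ge c>0$. Splitting at $|z_1|=(1-\epsilon_1)\log N$, with $0<\epsilon_1<1$, gives

$$
\begin{aligned}
\mathrm E\prod_{k=2}^N(1-e^{-|z_k-z_1|})&\le\mathrm E(1-ce^{-|z_1|})^{N-1}\\
&\le2\exp\left\{-\frac{(1-\epsilon_1)^2(\log N)^2}{2\sigma'^2}\right\}+\exp(-cN^{\epsilon_1}/2).
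\end{aligned}\tag{A.12}
$$

For small $\epsilon_1$ and $d_0$, (4.6) makes this at most $b^{-\gamma-\epsilon_2}$ for some $\epsilon_2>0$. By (A.7) and Lemma 3, $J_N(\eta,\beta')$ is at most the left side of (A.12) plus $CN^5\eta$. Apply (A.10). ∎

### A.4. The One-Pass Estimator

Let $\mathcal F_j$ be generated by the first $j$ batches.

**Lemma 6.** Under C1–C3, $\mathrm E|\hat q_j-q_\tau|^2+\mathrm E\|\hat\beta_j-\beta\|^2\le Ca_j$ for all $j\ge1$.

*Proof.* Let $F_Y$ be the distribution function of $Y_1$. Condition C1 implies

$$
(x-q_\tau)\{F_Y(x)-\tau\}\ge c(x-q_\tau)^2\qquad\text{for }|x|\le C_0.
$$

Projection does not increase the distance to $q_\tau$. Hence $v_j=\mathrm E|\hat q_j-q_\tau|^2$ satisfies

$$
v_j\le(1-2ca_j)v_{j-1}+Ca_j^2.\tag{A.13}
$$

For large $j$, we have $2ca_j\le1$ and $a_{j-1}\le(1+ca_j)a_j$. The earlier $v_j$ are bounded, so induction gives $v_j\le C'a_j$ for a sufficiently large $C'$.

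For the slope, put $V=X_1-X_2$. Given $A$, the covariates and $D_1\ne D_2$, the probability that $D_1=1$ is $\Lambda(V^\top\beta)$. With the true labels, the mean of the pairwise average in (4.4) at $\beta'$ is therefore

$$
\mathrm E[I(D_1\ne D_2)V\{\Lambda(V^\top\beta')-\Lambda(V^\top\beta)\}].
$$

Choose $R_0$ with $\mathrm E\{\|V\|^2I(\|V\|>R_0)\}\le1/(2C_0)$. By C2, the inner product of this mean with $\beta'-\beta$ is at least $\Lambda'(C_0R_0)\|\beta'-\beta\|^2/(2C_0)$.

Given the past, $A$ and the covariates, each estimated label is wrong with probability at most $C_0|\hat q_{j-1}-q_\tau|$. This changes the mean by at most $C|\hat q_{j-1}-q_\tau|$. The second moment of the pairwise average is at most $\mathrm E\|V\|^2$. Young's inequality and the bound for $\hat q_{j-1}$ now give (A.13) for $\mathrm E\|\hat\beta_j-\beta\|^2$, and the same induction applies. ∎

**Proof of Theorem 4.2.** Take $\epsilon\le(1-2\gamma)/3$ in Lemma 5, and let $b^{1/3}\le j\le b$. Batch $j$ is independent of $\hat\beta_{j-1}$. Lemmas 5 and 6, Markov's inequality and (A.4) give

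$$
\mathrm EJ(j^{\gamma-1},\hat z_j)\le j^{-\gamma}b^{-\epsilon}+Ca_j\le2j^{-\gamma}b^{-\epsilon}.
$$

Consequently,

$$
\mathrm EB_{\hat z_j}(g_j)\le2j^{-\gamma}b^{-\epsilon},\qquad \mathrm E\|g_j\|^2\le2j^{1-2\gamma}b^{-\epsilon}.\tag{A.14}
$$

Condition on $\mathcal F_{j-1}$ and on the state and covariates of batch $j$. The estimated labels are then independent. Their joint law is within total variation distance

$$
d_j=NC_0|\hat q_{j-1}-q_\tau|+\|\hat\beta_{j-1}-\beta\|\sum_i\|X_{ij}\|
$$

of $\mathrm P_{\alpha,\hat z_j}$. Replacing $\hat z_j$ by the true indices changes $\psi_{\hat z_j}(\alpha)$ by at most $d_j$. By Lemma 6, $\mathrm Ed_j^2\le CN^2a_j$. Since $j^{1-2\gamma}b^{-\epsilon}\ge1$, the Cauchy–Schwarz inequality and (A.14) yield

$$
\begin{aligned}
\mathrm E\left|\mathrm E\{g_j(\hat S_j)\mid\mathcal F_{j-1}\}-\mu\right|
&\le\mathrm EB_{\hat z_j}(g_j)+\mathrm E\{d_j(1+2\|g_j\|)\}\\
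&\le CN\sqrt{\log b}\;j^{-\gamma}b^{-\epsilon/2}.
\end{aligned}
$$

By (A.14), the corresponding martingale differences contribute at most $2b^{-2\gamma-\epsilon}$ in mean square to $\hat\mu_b$. For $j<b^{1/3}$, (A.4) gives $\|g_j\|\le j^{1/2}$, so these batches contribute $O(b^{-1/2})$ to $\hat\mu_b-\mu$. Altogether,

$$
\mathrm E|\hat\mu_b-\mu|\le Cb^{-1/2}+CN\sqrt{\log b}\;b^{-\gamma-\epsilon/2}.
$$

Finally, $\|\hat\delta_b-\delta_\tau\|\le C_0|\hat\mu_b-\mu|+\|\hat\beta_b-\beta\|/4$. Lemma 6 and $N=b^{o(1)}$ give the theorem with $\epsilon/3$ in place of $\epsilon$. ∎

**Proof of Corollary 4.1.** Under C3(a), let $0<\gamma<\gamma^*$. For $\theta_T<2\gamma$,

$$
\frac{\log(1/\rho_T)}{\gamma-\theta_T/2}\ge\lambda_0\,\frac{\gamma^*-\theta_T/2}{\gamma-\theta_T/2}\ge\frac{\lambda_0\gamma^*}\gamma.
$$

Thus $\lambda(\gamma)>\lambda_0$, and Theorem 4.2 applies. If $\gamma^*<\gamma<1/2$, some $T$ satisfies $0<\log(1/\rho_T)<\lambda_0(\gamma-\theta_T/2)$. Then $\lambda(\gamma)<\lambda_0$, and Theorem 4.1 applies.

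Under C3(b), the same two conclusions follow directly from (4.3). When $\gamma^*=1/2$, Lemma 1 with $\eta=b^{-1/2}$ and (A.4) give the remaining lower bound $cN^{-3}b^{-1/2}=n^{-1/2+o(1)}$. ∎

**Proof of Theorem 4.3.** Write $f=f_Y(q_\tau)$, $\Delta_j=|\hat q_{j-1}-q_\tau|$ and $\bar K_j=N^{-1}\sum_iK_{h_j}(Y_{ij}-\hat q_{j-1})$. By C1 and C4,

$$
\mathrm E(\bar K_j\mid\mathcal F_{j-1})=f+O(h_j^2+\Delta_j),\qquad
\operatorname{var}(\bar K_j\mid\mathcal F_{j-1})=\frac{\nu_Kf+O(\Delta_j)}{Nh_j}+O(1).
$$

The last term includes the within-batch covariances. These are bounded because the outcomes are conditionally independent with bounded densities.

We have $\bar h\asymp n^{-c_1}$ and $N\bar h\to0$. Lemma 6 gives $b^{-1}\sum_j\mathrm E\Delta_j=O\{(\log b/b)^{1/2}\}$. The conditional variances therefore sum to $\{1+o_p(1)\}\nu_Kfb/(N\bar h)$. Each martingale difference is bounded by $Cn^{c_1}=o[\{b/(N\bar h)\}^{1/2}]$. The martingale central limit theorem gives

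$$
\hat f_b-f=-\{\nu_Kf/(n\bar h)\}^{1/2}\xi_n+O_p\{n^{-2c_1}+(\log b/b)^{1/2}\},\qquad \xi_n\xrightarrow{L}\mathrm N(0,1).
$$

The remainder is $O_p(n^{-\gamma})$, and is $o_p(n^{-\gamma})$ if $c_1>1/5$. Both claims follow from Theorem 4.2 and

$$
\widehat{\mathrm{UQPE}}_\tau-\mathrm{UQPE}_\tau=\frac{\hat\delta_b-\delta_\tau}{\hat f_b}-\frac{\delta_\tau(\hat f_b-f)}{f\hat f_b}.\qquad∎
$$

### A.5. Proofs for Section 5

**Proof of Proposition 5.1.** Taking $T=\bar T$ gives the inequality. By (A.2) and Hölder's inequality, $\rho_T\le\rho^{1-\theta}\chi^\theta$. Under (5.1), this is at most $\rho^{1-\theta/(2\gamma)}$. Every ratio in (4.2) is then at least $\gamma^{-1}\log(1/\rho)$.

Now let $Z$ equal $0$ or $\Delta$ with equal probabilities, and put $t=\tanh(\Delta/4)$. Then $\rho=t/2$ and $\chi=\sqrt2\,t$. Stop $W$ when it leaves $\mathbb S$ or hits a small closed disc centered at $-\Delta$. Then $\theta>0$, and $\theta\to0$ as the radius shrinks, because planar Brownian motion does not hit points.

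Since $G(0)=\log2$, (A.1) gives $\kappa_T(\Delta)\ge t\{2(1-\epsilon)\}^\theta$ for any $\epsilon\in(0,1)$ once the disc is small enough. Hence

$$
\rho_T\ge2^{-1/r}\kappa_T(\Delta)\ge\rho^{1-\theta}\{(1-\epsilon)\chi\}^\theta.
$$

If (5.1) fails and $\epsilon$ is small, this exceeds $\rho^{1-\theta/(2\gamma)}$. For a disc with $\theta<2\gamma$, the ratio in (4.2) is then strictly below $\gamma^{-1}\log(1/\rho)$. ∎

**Proof of Proposition 5.2.** We use Bernstein's weighted form of the Chebyshev polynomial (see Achieser 1956):

$$
Q(u)=c_Q\Big\{\prod_k(1+\mathrm ie^{y_k/2}\sqrt u)^2+\prod_k(1-\mathrm ie^{y_k/2}\sqrt u)^2\Big\}.
$$

This is a real polynomial of degree at most $m$, and $|Q(u)|\le2|c_Q|\Pi(u)$ for $u>0$. Choosing $c_Q$ so that $Q(-1)=\Pi(-1)$ gives

$$
|c_Q|\le\prod_k\frac{|1-e^{y_k}|}{(1+e^{y_k/2})^2}=\prod_k\tanh(|y_k|/4).
$$

Lemma 3 then provides a function of the observed batch whose mean is within $\frac12\mathrm E\prod_{k\ge2}\tanh(|Z_k-Z_1|/4)$ of $\mu$. The two laws share $\beta$ and $q_\tau$, so this function and its mean are the same under both. This proves the first claim.

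Under C3(a), condition on $Z_1$. Under C3(b), use $\tanh(|y|/4)\le1-e^{-|y|/2}$ and apply (A.12) to the variables $Z_i/2$. ∎
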